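# Deciding Equivalence of Deterministic Pushdown Programs under Every Stack Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two recursive programs that agree on an unbounded stack may disagree once the stack can overflow. We show that agreement for all stack sizes at once is decidable for deterministic pushdown automata, with silent moves and frames of arbitrary positive integer sizes. In other words, it is decidable whether two such automata accept the same words with the same peak stack usage. The result carries over to recursive program schemas with finite-valued variables and one abstract store, where overflow, like divergence, yields no result.

Although equivalence is the conjunction of two simulations, simulation under every bound is undecidable. So is agreement of the peaks up to any fixed positive tolerance.

Our algorithm rests on a sound and complete proof system. It calls Sénizergues's decision procedure for unbounded stacks, and we obtain no complexity bound.

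## 1 Introduction

Moving code across a procedure return changes the stack depth at which the code runs. Consider the two schemas below, in which `S1`, `S2` are unknown statements and `B1`, `B2` are unknown tests.

```
main() {                    main() { g(); }
  f();
  while (B2) S2;            g() {
}                             if (B1) { S1; g(); }
f() {                         else { while (B2) S2; }
  if (B1) { S1; f(); }      }
}
```

Suppose that each active call occupies one frame, that `S1` runs n times, and that `S2` runs l times.

*Setting 1.* As written, both programs peak at n + 2 frames. They are therefore equivalent on a stack of any size, even though the loop runs at depth 1 on the left and at depth n + 2 on the right.

*Setting 2.* Replace both loops by a call to `h() { if (B2) { S2; h(); } }`. The programs still agree on an unbounded stack. Their peaks are now max(n, l) + 2 and n + l + 3, so a bounded stack separates them.

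Ciobâcă, Lucanu and Buruiană [3] study equivalence in a language, IMP2, whose stack bound k is a parameter of the semantics. Separately, they study schemas with unknown statements. Together, these two applications suggest a question that, to our knowledge, has not been considered:

> Can one decide whether two recursive schemas are equivalent for every value of k?

Schemas with one abstract store behave like deterministic pushdown automata (DPDAs). For a fixed k they are finite automata, and for an unbounded stack their equivalence is decidable [14]. Neither fact answers the question. The two stacks can drift arbitrarily far apart, as in Setting 1. Whether a difference in height matters depends on the highest point reached earlier, which the stack no longer records. Supplying k in the input does not help either, since {1ᵏaⁿbⁿ | n < k} is not context-free.

*Our solution.* We represent configurations as terms whose nodes carry stack heights. Far from overflow, known techniques for DPDAs reduce the problem to finitely many pairs of terms with variable heights. Our main new ingredient shows that, for each such pair, equivalence depends only on the height differences truncated at some constant. We can therefore lower the nodes that are close to overflow and continue the reduction. This yields finite, checkable proofs.

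*Contributions.*

1. Equivalence of DPDAs under every stack bound k ≥ k₀, for a given k₀, is decidable (Theorem 6).
2. Simulation under every bound is undecidable, and so is agreement of the peaks within a fixed tolerance c ≥ 1. Both results hold for DPDAs that agree on an unbounded stack (Theorem 2).
3. The results for equivalence and simulation transfer to single-store recursive schemas (Corollary 1).

*Organization.* Section 2 introduces grammars with heights, and Section 3 encodes bounded stacks in them. Section 4 studies simulation and equivalence, Section 5 gives the proof system, and Section 6 treats schemas. Sections 7 and 8 discuss related and future work. The proofs are in Appendix A.

## 2 Grammars with Heights

We add heights to the first-order grammars of [8, 9]. Fix a finite alphabet and a set of N nonterminals, all of arity m ≥ 1. A *term* is the unfolding of a finite graph. Each node is a variable, the constant nil, or a node Xʰ with m children, where X is a nonterminal and h ∈ ℤ is its *height*. A term is *closed* if it has no variables. Its *size* is the number of nodes in its smallest graph.

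**Definition 1 (Grammar).** A grammar is a finite set of rules X —a/c→ E, at most one for each nonterminal X and letter a. Here c ∈ ℕ, and E is a finite term over x₁, …, xₘ. The heights in E are nonnegative and strictly decrease along each branch.

Such a rule lets Xʰ(T₁, …, Tₘ) make an a-step of *cost* h + c. The result is obtained from E by adding h to all its heights and then substituting Tᵢ for xᵢ. Variables and nil make no steps.

We write T·u for the term reached by the word u, if it exists, and peak(T, u) for the largest cost on the way (−∞ if u is empty). For k ∈ ℤ ∪ {∞}, put

Trₖ(T) = {u | T·u exists and peak(T, u) ≤ k}.

A *k-witness* for closed terms T, U is a word in exactly one of Trₖ(T) and Trₖ(U). The *level* eₖ(T, U) is the length of a shortest k-witness. If there is none, the level is ∞ and we write T ∼ₖ U.

The relation ∼∞ ignores heights and costs. It is trace equivalence in an ordinary deterministic first-order grammar, for which we use the following result.

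**Theorem 1 (Sénizergues [14]; in this form, Jančar [9, Corollary 8]).** Given a finite deterministic first-order grammar and two terms presented by finite graphs, it is decidable whether the terms can execute the same words.

**Lemma 1.** The following hold for all k, closed terms T, T′, U, V, and closed substitutions σ, σ′.

1. eₖ(T, V) ≥ min(eₖ(T, U), eₖ(U, V)). If eₖ(T, T′) is infinite or exceeds eₖ(T, U), then (T′, U) and (T, U) have the same shortest witnesses.
2. If u ∈ Trₖ(T) ∩ Trₖ(U), then v is a witness for (T·u, U·u) exactly when uv is one for (T, U).
3. Suppose that eₖ(xσ, xσ′) ≥ d for every variable x of the form E·u. Then eₖ(Eσ, Eσ′) ≥ d. If E is not a variable, this level is at least d + 1.

The first two items follow from the definitions. For the third, note that Trₖ(Eσ) consists of Trₖ(E) and the words uv with u ∈ Trₖ(E), E·u = x and v ∈ Trₖ(xσ).

## 3 Bounded-Stack Semantics as Grammars

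A *DPDA* has finitely many states and finitely many frames γ, each with an integer size ‖γ‖ ≥ 1. The size of a stack is the sum of the sizes of its frames. Rules have the form pγ —a→ qα, where a is a letter or ε. Each pγ has either a single ε-rule and no other rule, or no ε-rule and at most one rule per letter.

The automaton starts with one frame and accepts by emptying its stack. The *peak* of a run is the largest stack size in it. We write Lₖ(A) for the set of words that A accepts with peak at most k.

**Lemma 2.** Given DPDAs A and B, one can compute a grammar and closed terms T, U such that, for every k ∈ ℕ, Lₖ(A) = Lₖ(B) if and only if T ∼ₖ U.

The encoding charges each step in advance for the stack space that every accepting continuation will need.

## 4 Simulation and Equivalence under Every Bound

**Definition 2.** A is *simulated* by B under the bound k if Lₖ(A) ⊆ Lₖ(B). They are *equivalent* under k if each is simulated by the other.

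In [3], equivalence is established one direction at a time. That approach cannot give a decision procedure here.

**Theorem 2.** The following are undecidable for DPDAs A, B with unit frames that accept the same regular language on an unbounded stack:

1. whether A is simulated by B under every bound;
2. for each fixed c ≥ 1, whether their peaks differ by at most c on every accepted word.

We therefore treat both directions together.

**Definition 3 (Shape).** A *shape* S is a finite graph without variables or heights, with two roots that can execute the same words. Its nonterminal nodes are numbered 1, …, r. For δ ∈ ℤʳ, the pair of terms S[δ] is obtained by giving node i the height δᵢ. The vector δ is *valid* for S if S[δ] has no k-witness for any k ≥ 0.

*Example.* Let m = 1, with the rule X —a/0→ x₁. Take two copies of X(X(nil)), with nodes 1, 2 and 3, 4, numbered from the root. Then δ is valid exactly when

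max(0, δ₁) = max(0, δ₃) and max(0, δ₁, δ₂) = max(0, δ₃, δ₄).

A difference between δ₂ and δ₄ can thus be hidden by an earlier peak.

In general, validity is an infinite system of such equations, one for each executable word. Its solution set is nevertheless simple.

**Definition 4 (Region).** Adjoin the coordinate δ₀ = 0 to every vector. Vectors δ, η are *K-similar* if, for all i and j, the differences δᵢ − δⱼ and ηᵢ − ηⱼ are equal, both greater than K, or both less than −K. The finitely many classes of this relation are the *K-regions*.

**Theorem 3 (Regions).** For every shape there is a K such that its valid vectors form a union of K-regions.

The proof is by compactness and gives no bound on K.

## 5 The Proof System

We first confine the problem to finitely many shapes. A *move* from S to S′ is a map f from height vectors of S to height vectors of S′. Each of its coordinates has the form δᵢ + ρ, for a fixed index i and a fixed ρ ∈ ℕ.

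**Theorem 4 (Reduction).** Given a shape S₀, one can compute a finite set 𝒮 of shapes containing S₀, finitely many moves between them, and b ∈ ℕ with the following properties. Let S ∈ 𝒮, let k ∈ ℤ, and suppose that δᵢ ≤ k − b for every node i.

- (a) If eₖ(S[δ]) = ∞, then eₖ(S′[f(δ)]) = ∞ for every move f from S to a shape S′.
- (b) If eₖ(S[δ]) is finite, then eₖ(S′[f(δ)]) < eₖ(S[δ]) for some such move.

The proof adapts the balancing and variable-elimination arguments of [14, 15], as presented in [8, 9]. We give it in full because we need one construction that works for all δ and k.

Fix these data, and let r ≥ 1 bound the number of nonterminal nodes of every shape in 𝒮. Write δ|d for δ with every coordinate below −d replaced by −∞. Steps from such nodes, and from the nodes they create, cost −∞.

**Definition 5 (Proof).** A *proof* of S₀[δ⁰] consists of a number K ≥ 1 and a union ℬ(S) of K-regions for each S ∈ 𝒮. With D = b + r(K + 1), it must satisfy four conditions.

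- **Init.** δ⁰ ∈ ℬ(S₀).
- **Shift.** If δ ∈ ℬ(S), then δ − 1 ∈ ℬ(S), where 1 is subtracted from every height.
- **Move.** If δ ∈ ℬ(S) has all heights at most −b, then f(δ) ∈ ℬ(S′) for every move f from S to S′.
- **Top.** If δ ∈ ℬ(S), D ≤ d ≤ D + rK, and no height lies in [−d − K, −d), then S[δ|d] has no 0-witness.

The sets ℬ(S) play the role of the circularities in [3]. Top excludes failures caused by a node near the bound. Shift and the region structure let us bring any other failure within reach of Move, which then shortens it.

**Theorem 5 (Soundness and completeness).** The vector δ⁰ is valid for S₀ if and only if S₀[δ⁰] has a proof. It is decidable whether given data form a proof.

**Theorem 6.** Given DPDAs A, B and k₀ ∈ ℕ, it is decidable whether Lₖ(A) = Lₖ(B) for every k ≥ k₀.

The algorithm computes T and U by Lemma 2 and subtracts k₀ from their heights. If T ∼∞ U fails, it answers no, since an ∞-witness is a k-witness for all large k. Otherwise (T, U) has the form S₀[δ⁰]. The algorithm then searches in parallel for a proof and for a k-witness with k ≥ 0. By Theorem 5, exactly one search succeeds.

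## 6 Deciding Equivalence of Program Schemas

A *single-store schema* has finite control, a stack over finitely many frames of positive integer size, and one abstract store. Its next action is determined by the control state, the top frame, and the current values of finitely many unknown tests. An action changes the state, replaces the top frame by a sequence of frames, and may execute one of finitely many unknown statements.

This covers recursive procedures with finite-valued parameters, variables and return values, including the programs in Section 1. In the terminology of [3], the read-sets of all tests and statements, and the write-sets of all statements, are the whole abstract store.

An *interpretation* supplies a set of stores, a total function for each statement, and a predicate for each test. Under the bound k, a run returns its final store if it empties the stack with peak at most k. Otherwise it returns nothing. Write P ≺ₖ Q if, for every interpretation and initial store, whenever P returns a store under k, Q returns the same store under k.

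**Corollary 1.** For single-store schemas P, Q and a given k₀, it is decidable whether P ≺ₖ Q and Q ≺ₖ P both hold for every k ≥ k₀. It is undecidable whether P ≺ₖ Q holds for every k.

Some restriction on the store is necessary. With two abstract variables, schema equivalence is undecidable even without recursion [11].

## 7 Related Work

• The closest result is Sénizergues's theorem [14], with later proofs by Stirling [15] and Jančar [8, 9]. These works compare languages and disregard stack usage. We use their theorem as a subroutine and their technique in Theorem 4. Theorems 3 and 5 supply what is needed to handle peaks.

• Height-deterministic automata [12] have stack heights fixed by the input, and are compared when their heights are synchronized. We assume no synchronization. Pighizzini and Prigioniero [13] study whether a single automaton uses bounded stack space.

• The bound could be stored in a second-order stack, but we know of no general equivalence algorithm at that order. Stirling treats a restricted class [16], and equality of generated trees is undecidable at order four [17]. Peaks are also max-plus quantities, and equivalence of general max-plus automata is undecidable [10].

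• Stack-aware reasoning appears in space-safe program transformation [7], in verified compilation [2], and in the deductive method of [3]. These approaches handle much richer languages, but do not decide equivalence.

• The definition of regions is modeled on timed automata [1]. The correspondence between schemas and DPDAs is classical [4, 5]. Theorem 2 adapts the standard argument for undecidability of DPDA inclusion [6].

## 8 Conclusion and Future Work

For DPDAs and single-store schemas, equivalence under every stack bound is decidable, although simulation is not.

Three questions remain open. The first is the complexity of the problem; analyzing our algorithm would require an explicit bound on K in Theorem 3. The second is whether one can decide that equivalence holds from *some* k₀ onward. The third concerns programs that catch an overflow and continue. Our soundness proof does not apply to them, because extra stack space can change their control flow.

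## A Proofs

Given a grammar, let C ≥ 1 bound the costs in its rules and the heights and depths of their right-hand sides. Write x̄ for x₁, …, xₘ. A term with root Xʰ *stays* on a word u if Xʰ(x̄)·u exists and is not a variable. It *sinks* when the letters read lead Xʰ(x̄) to a variable, so that the term becomes one of its children.

Every height in a run from S[δ] has a symbolic form δᵢ + ρ. We call i its *origin* and ρ ≥ 0 its *elevation*. Nodes of S have elevation 0, and a new node inherits the origin of the root that created it. A step has the origin and elevation of the root it rewrites. None of these data depend on δ.

Let w be a shortest k-witness for S[δ]. Both sides can execute w, and both execute its proper prefixes within the bound. So exactly one step on the two sides costs more than k, namely the last step of one side. We call it the *critical step*. Lowering heights δⱼ other than that of its origin leaves w a k-witness.

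### A.1 Proof of Lemma 2

Make each automaton first read a fresh start letter, the same for both. This changes no peak. Take their disjoint union, with states q₁, …, qₘ.

Let μ(p, γ, q) be the least peak of a run from pγ to state q with empty stack, or ∞ if there is none. It is computable: decide reachability, and then try successive bounds. Let need(c) be the least peak of an accepting run from the configuration c, again ∞ if there is none.

The *profile* of a stack β is the function π(q) = need(qβ) − ‖β‖. The empty stack has profile 0. Splitting a run at the moment it exposes β shows that γβ has the profile

(γπ)(p) = min over q of max(μ(p, γ, q), π(q)) − ‖γ‖.

By induction, every finite value of a profile lies between 0 and the largest finite value of μ (taken as 0 if there is none). So there are finitely many profiles, and they are computable. Extend the notation to απ for stacks α.

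The nonterminals are the triples [p, γ, π]. For a fixed profile π, define finite terms ⟨q, α⟩ as follows.

- ⟨qᵢ, ε⟩ = xᵢ.
- ⟨q, γα⟩ = ⟨q′, α⟩ if ε-moves lead from qγ to q′ with empty stack. Call these moves *erasing*.
- Otherwise ⟨q, γα⟩ has root [q, γ, απ], of height ‖α‖, and children ⟨q₁, α⟩, …, ⟨qₘ, α⟩.

Heights strictly decrease along branches because frames have positive size.

Suppose that pγ reaches qα by ε-moves followed by one a-move. Let c be the maximum of the peak of this run and ‖α‖ + (απ)(q). If c is finite, add the rule [p, γ, π] —a/c→ ⟨q, α⟩.

Encode a configuration qβ by ⟨q, β⟩ for the zero profile, with nil substituted for the variables. By construction, a step of the encoding follows the automaton through its next letter, provided that the resulting configuration has finite need. The cost is the maximum of that need and the peak of the moves made, omitting the initial erasing moves.

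If a nonempty word u is a prefix of a word in Lₖ, then all these costs are at most k. Conversely, suppose that they are all at most k. Erasing moves are forced, so their peak is at most the need charged in the preceding step. There are none before the start letter. The run on u therefore has peak at most k, and its last configuration has need at most k.

Thus the nonempty words in Trₖ of an encoded initial configuration are exactly the nonempty prefixes of words in Lₖ. The language Lₖ is prefix-free, so it is the set of maximal such words. The lemma follows. ∎

### A.2 Proof of Theorem 2

Take an instance of Post's correspondence problem, given by nonerasing morphisms φ₁, φ₂ from J* to {0,1}*. Both automata accept all words u#v#aⁿ$ with u ∈ J⁺ and v ∈ {0,1}*.

Both push u above a bottom frame. While popping it, A checks whether v is the reverse of φ₁(u), and B does the same for φ₂(u). A failed check does not cause rejection. At the second #, each pops silently to the bottom frame and remembers its verdict. Both peaks so far are |u| + 1. The two checks succeed together on some input exactly when the instance has a solution.

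For item 1, A pushes a frame for each a if its check failed, and B does so if its check succeeded. Both empty the stack after $. Without a solution, the peak of B never exceeds that of A. With a solution, there are inputs on which A has peak |u| + 1 and B has an arbitrarily large peak.

For item 2, both push a frame for each a. On $, an automaton whose check failed pushes c more frames. After a successful check, A pushes 2c frames and B pushes none. Both then empty the stack. The peaks differ by at most c unless both checks succeed, in which case they differ by 2c for n ≥ |u|. ∎

### A.3 Proof of Theorem 3

Suppose that the theorem fails for S. Then for every K there are K-similar vectors δᴷ and ηᴷ, the first valid and the second invalid.

Restrict K to an infinite set on which each difference δᴷᵢ − δᴷⱼ, for 0 ≤ i, j ≤ r, is constant or tends to +∞ or −∞. After finitely many K are dropped, the vectors ηᴷ have the same constant differences and the same infinite limits. Put i and j in the same *cluster* if their difference is constant.

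We consider the runs of the two roots of S on a common word, with time measured in letters read. A side *visits* S when its current root is one of the original nodes of S. In particular, it does so at time 0. Between visits, its term is G[V₁, …, Vₘ], where the Vⱼ are the children of the last visited node and G is finite. All nonterminal nodes of G have that node as their origin.

By Definition 1 and induction on the run, elevations strictly decrease along the branches of G. Hence:

(F) Only finitely many reachable symbolic terms have root elevation below a given number.

Call X *pumping* if, for some word y and some g > 0, the root of X⁰(x̄)·y is Xᵍ. Fix such y and g for each pumping X.

**Claim 1.** There is an R ≥ 1 such that, whenever one side has a pumping root of elevation at least R, the origins of the two roots lie in the same cluster.

*Proof.* Suppose that after u the left root is a pumping X with symbolic height δᵢ + ρ. Put κ = peak(X⁰(x̄), y) ≥ 0. For fixed K and all large n, the left peak on uyⁿ is

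δᴷᵢ + ρ + κ + (n − 1)g.

Since δᴷ is valid, the right peak is the same for large n. So the costs of the right run on uy^ω are unbounded.

That run visits S only finitely often. Otherwise it would visit one node twice at the same position in y, and would be periodic with bounded costs. Let its last visit be to node j, labeled Y, after the prefix u′. Write uyⁿ = u′vₙ. For all large n the right peak is attained after this visit, so

δᴷⱼ − δᴷᵢ = ρ + κ + (n − 1)g − peak(Y⁰(x̄), vₙ).  (1)

The right-hand side does not involve K. Comparing any two values of K at a large n shows that i and j lie in the same cluster.

Now suppose that the right root after u has its origin in another cluster. Then u′ is longer than u. Hence vₙ = y′y^(n − n₀) for a suffix y′ of y and some n₀ ≥ 1. By (1), the sequence peak(Y⁰(x̄), y′yˡ) − lg is eventually a constant ψ, and

δᴷⱼ − δᴷᵢ = ρ + κ + (n₀ − 1)g − ψ ≥ ρ − ψ.

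The constant ψ is determined by X, Y and y′, for which there are finitely many choices. There are also finitely many differences within clusters. So ρ is bounded in this case, and we take R above the bound. The argument for the other side is symmetric. ∎

A *high point* is a time at which some side has a pumping root of elevation at least R. By Claim 1, both origins then lie in one cluster, which we call the cluster of the high point. Put R′ = R + C(N + 1).

**Claim 2.** Suppose that a side has root elevation greater than R′ at time t, and that its last visit was at time t′ ≤ t. Then [t′, t) contains a high point in the cluster of that root's origin.

*Proof.* The root at time t′ stays until t. Suppose that the root at a time τ < t stays until t. Its step creates an instance of a right-hand side E. Consider the last time up to t at which a node of this instance of E is the root. That node stays until t: sinking it would either expose another node of E or sink the root from time τ.

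Iterating gives a chain of times from t′ to t whose roots all stay until t. Their elevations start at 0 and increase by between 0 and C at each link. More than N distinct elevations in the chain are therefore at least R. Two of them belong to the same nonterminal, which is thus pumping. The earlier of the two times is the required high point. ∎

**Claim 3.** There is an R″ such that, for all K and k, the critical step of every shortest k-witness for S[ηᴷ] has elevation at most R″.

*Proof.* By (F), only finitely many reachable symbolic pairs have both root elevations at most R′. Fix an *access word* leading from S to each of them. Fix also one of the valid vectors δᴷ, and call it δ*. Choose Λ ≥ 0 that is at least max δ* + R′ + C and at least every cost incurred on an access word under δ*.

Let w be a shortest k-witness for S[ηᴷ]. Let its critical step, made from time t₂ = |w| − 1, have origin i and elevation ρ > R′. Let I be the cluster of i.

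Let t₀ be the last high point up to t₂ whose cluster is not I, or −1 if there is none. At such a high point neither origin lies in I. So a side whose origin lies in I at a later time has made a visit after t₀. By Claim 2, there is a high point in I strictly between t₀ and t₂. Let t₁ be the first one.

At time t₁, both origins lie in I, so both sides have made a visit after t₀. By Claim 2 and the choice of t₁, both elevations are at most R′. Hence the pair at time t₁ has an access word.

If a side has its origin outside I at a time in (t₁, t₂], then it has made a visit after t₁. By Claim 2 and the choice of t₀, its elevation is at most R′.

Replace the first t₁ letters of w by the access word, and run the resulting word from S[δ*]. The steps on the access word cost at most Λ. The later steps have the same symbolic costs as in w. Those with origin outside I cost at most Λ. Those with origin in I have their costs under ηᴷ shifted by a common constant, so the critical step is still strictly the most expensive of them.

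If δ*ᵢ + ρ > Λ, the critical step therefore has a positive cost that exceeds every other cost on both sides. The new word is a witness for the bound one below this cost, contrary to the validity of δ*. We can take R″ = max(R′, Λ − min δ*). ∎

To finish, choose K so large that every difference of ηᴷ that tends to +∞ exceeds R″ + C. Since ηᴷ is invalid, it has a shortest k-witness w for some k ≥ 0. Let i be the origin of the critical step. By Claim 3, this step costs at most ηᴷᵢ + R″ + C.

Its cost strictly exceeds ηᴷ₀ = 0 and the cost of every other step on w, and a step of origin j costs at least ηᴷⱼ. So every index j in these finitely many inequalities satisfies ηᴷⱼ − ηᴷᵢ < R″ + C. Each of these differences is therefore constant or tends to −∞.

It follows that the same strict inequalities hold under δᴷ′ for all large K′. Then w shows that δᴷ′ is invalid, a contradiction. ∎

### A.4 Proof of Theorem 4

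Whenever some word leads X⁰(x̄) to xᵢ, fix a shortest such word z(X, i). These words are computable [8, Proposition 18]. Let M ≥ 1 exceed all their lengths.

Fix a shape S. We describe a procedure that reads an infinite word and maintains a pair of terms with symbolic heights, starting from S. It never inspects δ or k.

**Balancing.** At time t, let u be the next M letters. The procedure *gives up* if the current pair cannot execute u, or if this pair occurred at an earlier time. Otherwise there are two cases. Initially, neither side is *banned*.

1. Some side that is not banned stays on u. Choose the left one if both qualify. Let its root be Xʰ, put E = Xʰ(x̄)·u, and call the term W on the other side the *pivot*. Replace the chosen side by E[W₁, …, Wₘ], where Wᵢ = W·z(X, i), or Wᵢ = nil if z(X, i) does not exist. Replace the other side by W·u. This pair is the *balancing result*, at time t + M. Any earlier ban is dropped, and the pivot's side is banned until the subsequent letters lead E to a variable.
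2. Otherwise, both sides execute the next letter.

Put e = eₖ(S[δ]). Call (k, δ) *compatible* with a finite execution of the procedure if both of the following hold:

- every word used in the execution, including each z(X, i) and each word v below, has peak at most k on both sides of the pair where it is used;
- either e = ∞, or the letters inspected form a prefix of a shortest witness w.

The value k = ∞ is always compatible.

**Claim 4.** For compatible (k, δ), the pair at time t has level e − t. If e is finite, then w without its first t letters is a shortest witness for this pair.

*Proof.* Executing letters preserves the claim, by Lemma 1(2). In a balancing, let T₁, …, Tₘ be the children of the chosen root. If z(X, i) exists, Lemma 1(2) gives

eₖ(Tᵢ, Wᵢ) ≥ e − t − (M − 1).

If it does not exist, xᵢ is unreachable from E. By Lemma 1(3), the terms E[T₁, …, Tₘ] and E[W₁, …, Wₘ] have level at least e − t − M + 1. By Lemma 1(1), the replacement preserves the shortest witnesses of the pair at time t + M. ∎

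Taking k = ∞ shows that the two sides always execute the same words. In particular, the terms Wᵢ exist.

**Claim 5.** Each balancing result can be effectively assigned a node V of S, its *base*, so that the j-th result with base V has the form (Eⱼσ, Fⱼσ). Here σ depends only on V, and the terms Eⱼ, Fⱼ use a common set of at most m^(M+1) variables. Their sizes are bounded by a function of j that depends only on the grammar.

*Proof.* While no balancing occurs, a side that is not banned always sinks within the next M letters. Its current term is therefore Z·u₂, where |u₂| < M and Z is a subterm of its term at the start of that period.

Consider a balancing with pivot W. The depth of E is at most 1 + CM. So within M(1 + CM) further letters, either the same side is balanced again or the ban expires. In the first case, the next pivot is reached from W by a word of bounded length. In the second case, when the ban expires the balanced side is some W·z(X, i), so both sides are reached from W by words of bounded length.

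In either case the next pivot has the form Z·u₂, where Z is a subterm of W·u₁, and the lengths of u₁ and u₂ are bounded in terms of the grammar. The first pivot has the same form, with Z a node of S.

Say that a term has *depth at most d over V* if it is G[V₁, …, Vₘ], where G is finite of depth at most d and the Vᵢ are the children of the node V of S. A nonterminal node of S has depth 1 over itself. Passing to a subterm either does not increase the depth or gives a node of S. A step increases the depth by at most C, unless G is a variable, in which case the term is again a node of S.

Consequently, there is a constant c depending only on the grammar with the following property. If one pivot has depth at most d over V, then the next has depth at most d + c over V, or depth at most c over some node. The first pivot is of the second kind. Assign bases accordingly. By induction, the j-th pivot with base V has depth at most cj over V.

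Unfold each child of V to depth M, and replace the subterms at that depth by distinct variables. Let σ restore these subterms. The pivot becomes G′σ, where all variables of G′ occur at depth at least M. Every word of length at most M that the pivot can execute is therefore executed within G′. So the balancing result is the σ-instance of a pair of finite terms of depth at most cj plus a constant. ∎

**Elimination.** Call a pair (E, F) *aligned* if, for every word v and variable x, we have E·v = x exactly when F·v = x. Suppose that Eσ ∼∞ Fσ. An aligned pair then executes the same words. So alignment can be decided by Theorem 1, after replacing each variable by a constant that executes its own fresh letter.

After each balancing, the procedure takes a copy of the list (E₁, F₁), (E₂, F₂), … for the relevant base, with times t₁ < t₂ < ⋯. It processes the copy as follows, maintaining the equalities eₖ(Eⱼσ, Fⱼσ) = e − tⱼ for compatible (k, δ). If the copy becomes empty, balancing resumes.

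*Case 1: the first pair is aligned.* Replace its variables by nil, output the resulting closed pair, and halt.

This preserves the level. Indeed, suppose that a witness for (E₁σ, F₁σ) continues past a prefix that leads to a variable. This prefix leads both sides to the same variable, and their subsequent costs coincide. So the prefix is already a witness. Shortest witnesses are thus executed within E₁ and F₁, and do not depend on σ.

*Case 2: the first pair is not aligned.* Take a shortest word v that violates alignment. Up to symmetry, E₁·v = x. The term F₁σ can execute v, and by minimality no proper prefix of v leads F₁ to a variable. Hence H = F₁·v exists, and H ≠ x. Lemma 1(2) gives

d := eₖ(xσ, Hσ) ≥ e − t₁ − |v|.

Form H′ by redirecting to the root all edges of H that point to x. Then x does not occur in H′, and H′ = H[x := H′]. Put d′ = eₖ(xσ, H′σ). If H is a variable, then d′ = d. Otherwise, Lemma 1(1) and 1(3) give d′ ≥ min(d, d′ + 1). In both cases d′ ≥ d.

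Delete the first |v| + 1 pairs, substitute H′ for x in the others, and repeat. The remaining pairs have tⱼ > t₁ + |v|, so Lemma 1(1) and 1(3) show that their levels are unchanged.

**Termination.** Each round of Case 2 removes a variable, and a pair without variables is aligned. With heights ignored, there are finitely many pairs of any given size over the available variables. So the size of the first pair bounds |v| and the size of H′. By Claim 5 and induction on the rounds, there are constants ℓ and s, depending only on the grammar, such that every list of length at least ℓ produces an output, and every output has size at most s.

The procedure halts on every infinite word. If it balanced infinitely often, some base would collect ℓ results. If it ran forever with finitely many balancings, the last ban would expire. Both sides would then range over finitely many terms Z·u₂, so a pair would repeat.

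By König's lemma, the procedure inspects at most L letters, for some L depending on S. Its finitely many executions can be computed. Each output is a shape S′, by the case k = ∞, and its symbolic heights define a move from S to S′.

Choose b so that every symbolic cost δᵢ + ρ in these executions has ρ ≤ b. Require the same of all steps from S on words of length at most L. Suppose that every δᵢ ≤ k − b.

If e = ∞, then (k, δ) is compatible with every execution, which gives (a). If e is finite, a shortest witness is longer than L. The execution along it is compatible with (k, δ). It cannot give up, since the witness is executable and, by Claim 4, pairs at different times have different levels. Its output has level e − t for some t ≥ M, which gives (b).

Finally, apply this construction to S₀ and, repeatedly, to every shape produced. All outputs have size at most s, so only finitely many shapes arise. Take the largest of their numbers b. ∎

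### A.5 Proof of Theorem 5

*Checking.* Regions and moves are definable in Presburger arithmetic, so Init, Shift and Move are decidable.

For Top, a node of positive height can make no step within the bound 0. Every positive height can therefore be replaced by 1. This leaves finitely many vectors δ|d, with entries in {−∞} ∪ [−d, 1], and Presburger arithmetic determines which of them occur. Form the ordinary finite grammar whose nonterminals are the Xʰ with h ∈ {−∞} ∪ [−d, C], keeping only the steps of cost at most 0. Each required check is then an instance of Theorem 1.

*Completeness.* Suppose that δ⁰ is valid. By Theorem 3, choose K ≥ 1 that works for every shape in 𝒮, and let ℬ(S) be the set of valid vectors of S. Init and Shift are immediate. Move follows from Theorem 4(a), applied to each k ≥ 0.

For Top, lower all heights below −d by a common amount t. They were already more than K below the other heights and below 0. So the vector remains in its region, and remains valid. A 0-witness for S[δ|d] would also be a 0-witness for this vector when t is large. Hence there is none.

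*Soundness.* Suppose that some δ ∈ ℬ(S) has a 0-witness. Choose S, δ and a witness w with |w| least. Let i be the origin of its critical step.

First suppose that δᵢ ≥ −D. The r + 1 intervals [−d − K, −d), for d = D, D + K, …, D + rK, are disjoint. One of them contains no height. Passing to δ|d preserves δᵢ and only lowers other heights, so w remains a 0-witness. This contradicts Top.

Hence δᵢ < −D. Suppose that some height exceeds −b. The r intervals

[−d − K − 1, −d), for d = b + j(K + 1) and 0 ≤ j < r,

are disjoint and lie above δᵢ. One of them contains no height. Obtain δ′ by subtracting 1 from every height that is at least the corresponding −d.

The vectors δ′ and δ − 1 differ only by a common shift of the heights below this interval. In both vectors, those heights are more than K below all other heights and below 0. The two vectors are therefore K-similar, and Shift gives δ′ ∈ ℬ(S). The largest height has decreased by 1, the height δᵢ is unchanged, and w is still a 0-witness.

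Repeating this operation gives a vector in ℬ(S) that has all heights at most −b and still has the witness w. By Theorem 4(b) and Move, a vector in some ℬ(S′) has a 0-witness shorter than w. This contradicts the choice of w.

Thus no vector in any ℬ(S) has a 0-witness. By Init and Shift, δ⁰ − k belongs to ℬ(S₀) for every k ≥ 0. The 0-witnesses for δ⁰ − k are exactly the k-witnesses for δ⁰, so δ⁰ is valid. ∎

### A.6 Proof of Corollary 1

From a schema P, build a DPDA A(P) with the same stack. It first reads a vector τ₀ of test values, and it keeps the current vector in its control state. An action without a statement becomes an ε-move. An action that executes the statement s reads any letter (s, τ) and makes τ the current vector.

We claim that P ≺ₖ Q if and only if Lₖ(A(P)) ⊆ Lₖ(A(Q)).

Assume the inclusion. A run of P that returns a store spells a word in Lₖ(A(P)), which A(Q) also accepts within the bound. By induction along this word, Q executes the same statements and meets the same stores and test values. So it returns the same store.

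Conversely, assume that P ≺ₖ Q, and let w = τ₀(s₁, τ₁)⋯(sₙ, τₙ) belong to Lₖ(A(P)). Interpret stores as sequences of statement symbols, and let each statement append its own symbol. Give the tests the values τⱼ on s₁⋯sⱼ, and arbitrary values elsewhere. From the empty store, P returns s₁⋯sₙ, and so Q does too. Hence Q executes exactly these statements within the bound, and w ∈ Lₖ(A(Q)).

Decidability now follows from Theorem 6.

For undecidability, turn the automata of Theorem 2(1) into schemas. To read a letter, a schema decodes it from the current test values and executes one fixed statement. If the automaton has no applicable move, the schema diverges. Interpretations like the one above can present any input word. So simulation between these schemas under k is exactly inclusion between the original languages Lₖ. ∎
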